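# Pointwise Curve Estimation with a Degenerate Design: A Short Proof by Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression with a random design, let the design density be locally symmetric about a point $x_0$ and regularly varying there with index $\beta\ge-1$. Let the local polynomial approximation error of the regression function be bounded by a regularly varying function of index $s>0$. Let its sup norm be bounded by a sequence that stays away from zero and grows at most polynomially. Then the minimax rate at $x_0$ is $n^{-s/(1+2s+\beta)}\ell(1/n)$, with $\ell$ slowly varying. Gaïffas (2005) proved this for $\beta>-1$, and for $\beta=-1$ with $s\le1$. We give a short proof that uses no design matrix. The upper bound follows from Lagrange's interpolation formula and one binomial tail estimate. The same argument covers the case $\beta=-1$, $s>1$, which that paper left open.

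*Key words:* degenerate design, extrapolation, minimax, nonparametric regression.

*Mathematics Subject Classification:* 62G05, 62G08.

## 1. Introduction

**1.1. The model.** The data are $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\xi_i. \tag{1.1}$$
The design points $X_i$ have a density $\mu$ on $[0,1]$. The errors $\xi_i$ are $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of the design. The target is $f(x_0)$ for a given $x_0\in(0,1)$; endpoints are covered in Section 5.1. The density may vanish or be unbounded at $x_0$. We measure the amount of data near this point by
$$M(h)\triangleq\mathbb P\{|X_1-x_0|\le h\}.$$

**1.2. Motivations.** For a non-degenerate design and smoothness $s$, the pointwise rate $n^{-s/(1+2s)}$ is classical; see Stone (1980). Hall *et al.* (1997) treated smoothness $2$ with a density vanishing like a power. Gaïffas (2005) found the rate for regularly varying densities, and his Theorem 1 is the subject of this note. Adaptive procedures for degenerate designs are given by Gaïffas (2007) and Chichignoud and Lederer (2014).

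The upper bound of Gaïffas (2005) uses local polynomial least squares, so it requires a lower bound on the smallest eigenvalue of a random Gram matrix. The limit of this matrix is computed by Abelian theorems and shown to be positive definite. The deviations of its entries are bounded and transferred to the eigenvalue. A ridge correction and a further moment estimate handle the exceptional event. For $\beta=-1$ and $s\le1$ a separate argument is given. For $\beta=-1$ and $s>1$ the limit matrix is singular, and the upper bound is left open (Section 5.5 of that paper).

We replace all these steps by one observation. Take $k+1$ points, each at most half as far from $x_0$ as the preceding one. Then their Lagrange weights at $x_0$ are at most $2^k$ in absolute value. It is therefore enough to find many disjoint groups of such design points and to average the extrapolated values. Finding the groups amounts to counting the observations in $k+1$ cells. We cut the cells at quantiles of $|X_1-x_0|$, which treats every $\beta\ge-1$ at once.

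The ingredients have a history.

- The stability of extrapolation from geometrically spaced nodes is classical for Richardson's method; see Laurent (1963). Schucany and Sommers (1977) and Okuno and Shimodaira (2020) reduce the bias of smoothers by extrapolation.
- Combining exact fits to disjoint groups of observations goes back at least to Theil (1950). The closest construction we know is that of Aronow and Lopatto (2026). To estimate a variance under a density bounded above and below, they interpolate through one design point in each of several separated boxes, and average over disjoint groups.
- Doubling conditions on the design are used for Lipschitz regression by Kpotufe (2011) and Schmidt-Hieber and Zamolodtchikov (2022).
- In density estimation, Bertin and Klutchnikoff (2026) avoid the smallest eigenvalue in another way, through the Christoffel function.

Our lower bound is Le Cam's two-point method, applied to one of the two test functions of Gaïffas (2005) and its negative. The computation of the rate from the balance equation (2.2) also follows that paper. We use none of its results. Beyond elementary calculus and probability, we quote only the textbook facts listed in the Appendix.

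**1.3. Organization of the paper.** Section 2 states the theorems. Section 3 defines the estimator, and Section 4 gives finite-sample risk bounds. Section 5 comments on the assumptions, and Section 6 contains the proofs.

## 2. Main Results

Fix $p>0$. The minimax risk over a class $\Sigma$ is
$$\mathcal R_n(\Sigma,\mu)\triangleq\Big(\inf_{T}\sup_{f\in\Sigma}\mathbb E_f|T-f(x_0)|^p\Big)^{1/p},$$
where $T$ ranges over the measurable functions of the data. Throughout, $Z$ is a standard Gaussian variable and $\Phi$ is its distribution function.

**2.1. Regular variation.**

**Definition 1.** A positive measurable function $g$, defined to the right of $0$, belongs to $\mathrm{RV}(\beta)$ if $g(yh)/g(h)\to y^\beta$ as $h\to0^+$, for every $y>0$. The members of $\mathrm{RV}(0)$ are called *slowly varying*.

**2.2. The class of functions.**

**Definition 2.** Let $s>0$, and let $\omega\in\mathrm{RV}(s)$ be positive and continuous on $(0,\infty)$. Put $k=\lceil s\rceil-1$, and write $\mathcal P_k$ for the polynomials of degree at most $k$. For $\delta,\alpha>0$, the class $\Sigma_{\delta,\alpha}$ consists of the measurable $f:[0,1]\to\mathbb R$ with $\|f\|_\infty\le\alpha$ and
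$$\inf_{P\in\mathcal P_k}\ \sup_{|x-x_0|\le h}|f(x)-P(x)|\le\omega(h)\qquad\text{for } 0<h\le\delta. \tag{2.1}$$

**Assumption M.** For $x\ne x_0$ near $x_0$ we have $\mu(x)=\nu(|x-x_0|)$, where $\nu$ is positive and continuous on $(0,\infty)$.

Under this assumption, let $h_n$ be the smallest positive solution of
$$\omega(h)=\frac{\sigma}{\sqrt{2n\int_0^h\nu(t)\,dt}}, \tag{2.2}$$
and put $r_n\triangleq\omega(h_n)$. The solution exists for large $n$ (Lemma 1).

**2.3. Regularly varying design density.**

**Theorem 1.** *Suppose that*

- *$s>0$ and $\omega$ is as in Definition 2,*
- *Assumption M holds with $\nu\in\mathrm{RV}(\beta)$, where $\beta\ge-1$,*
- *$0<\alpha_n=O(n^\gamma)$ for some $\gamma>0$.*

*Then, for all large $n$,*
$$c\,\min(r_n,\alpha_n)\le\mathcal R_n(\Sigma_{h_n,\alpha_n},\mu)\le C\,\min(r_n,\alpha_n), \tag{2.3}$$
*where $c=\Phi(-1)^{1/p}$ and $C$ depends only on $s$, $\beta$ and $p$. Furthermore,*
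$$r_n\sim\sigma^{2s/(1+2s+\beta)}\,n^{-s/(1+2s+\beta)}\,\ell_{\omega,\nu}(1/n), \tag{2.4}$$
*where $\ell_{\omega,\nu}$ is continuous, slowly varying and independent of $\sigma$. In particular, $r_n$ is the minimax rate whenever $\alpha_n\ge r_n$ for large $n$.*

**Remark.** The rate $r_n$ requires some lower bound on $\alpha_n$, because the estimator $0$ has risk at most $\alpha_n$. In Gaïffas (2005) this appears in the lower bound (his Proposition 6), which assumes $\alpha_n\to\infty$. The minimum in (2.3) covers small $\alpha_n$ as well.

**Example.** Let $\nu(h)=h^{-1}(\log(1/h))^{-b}$ near $0$, with $b>1$, and let $\omega(h)=h^s$. For small $h$ we have $\int_0^h\nu=(\log(1/h))^{1-b}/(b-1)$, so (2.2) gives $\log(1/h_n)\sim(\log n)/(2s)$. Hence $r_n$ is of order
$$\sigma n^{-1/2}(\log n)^{(b-1)/2}.$$
Gaïffas obtained this rate for $s\le1$. By Theorem 1 it holds for every $s>0$.

**2.4. $\Gamma$-varying design density.** The proof also yields the second theorem of Gaïffas (2005), which concerns densities such as $\exp(-1/|x-x_0|)$.

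**Definition 3.** A positive, continuous, non-decreasing function $\nu$ on $(0,\infty)$ is *$\Gamma$-varying* if there is a positive function $\rho$ such that $\nu(h+y\rho(h))/\nu(h)\to e^y$ as $h\to0^+$, for every real $y$.

The definition requires $h+y\rho(h)>0$ for small $h$, for each negative $y$. Thus $\rho(h)=o(h)$.

**Theorem 2.** *Suppose that*

- *$0<s\le1$ and $\omega$ is as in Definition 2,*
- *Assumption M holds with $\nu$ $\Gamma$-varying,*
- *$0<\alpha_n=O(r_n^{-\gamma})$ for some $\gamma>0$.*

*Then (2.3) holds for all large $n$, with $C$ depending only on $p$. Moreover, $r_n\sim\ell_{\omega,\nu}(1/n)$ for a continuous slowly varying $\ell_{\omega,\nu}$.*

## 3. Estimation by Extrapolation

**3.1. Blocks.** Fix a bandwidth $h>0$ and write $t_i=X_i-x_0$.

**Definition 4.** A *block* is a set of $k+1$ indices $B=\{i_0,\dots,i_k\}$ such that $0<|t_i|\le h$ for $i\in B$, and
$$|t_{i_{j+1}}|\le\tfrac12|t_{i_j}|\qquad\text{for }0\le j<k.$$

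Lagrange's formula on a block $B$ reads
$$P(x_0)=\sum_{i\in B}w_iP(X_i)\quad\text{for }P\in\mathcal P_k,\qquad\text{where}\quad w_i=\prod_{l\in B\setminus\{i\}}\frac1{1-t_i/t_l}. \tag{3.1}$$
An empty product equals $1$. Each ratio $|t_i/t_l|$ is at most $1/2$ or at least $2$. In both cases $|1-t_i/t_l|\ge1/2$, whatever the signs. Therefore
$$|w_i|\le2^k. \tag{3.2}$$

Given $m\ge1$ disjoint blocks $B_1,\dots,B_m$, we average the extrapolated values:
$$T\triangleq\frac1m\sum_{i\in B_1\cup\dots\cup B_m}w_iY_i. \tag{3.3}$$
Each weight $w_i$ is computed within the block that contains $i$.

**3.2. Choice of the blocks.** Suppose that $M(h)>0$, and fix $q\in(0,1/2]$. The upper bound uses only the following doubling property of the design.

**Assumption D.** Either $k=0$, or $M(t/2)\ge qM(t)$ for all $0<t\le h$.

Define the disjoint cells
$$A_j\triangleq\big\{x:\ q^{2j+1}M(h)<M(|x-x_0|)<q^{2j}M(h)\big\},\qquad j=0,\dots,k.$$
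Since $M$ is non-decreasing and $M(0)=0$, their points satisfy $0<|x-x_0|<h$. If $j<k$, $x\in A_j$ and $x'\in A_{j+1}$, Assumption D gives
$$M(|x'-x_0|)<q^{2j+2}M(h)<qM(|x-x_0|)\le M(|x-x_0|/2).$$
Hence $|x'-x_0|<|x-x_0|/2$. So *any choice of one observation from each cell is a block*.

**Definition 5.** Put
$$a\triangleq q^{2k}nM(h)/8,\qquad m\triangleq\lceil a\rceil,$$
and let $\Omega$ be the event that every cell contains at least $a$ design points. On $\Omega$, for $b=1,\dots,m$, form $B_b$ by taking from each cell the observation with the $b$-th smallest index. The estimator $\widehat f_h(x_0)$ equals (3.3) on $\Omega$, and $0$ outside $\Omega$.

## 4. Bounds for the Risk

Put $L\triangleq1+(k+1)2^k$. The following bounds hold for every $n$.

**4.1. Conditional on the design.**

**Proposition 1.** *Let $f\in\Sigma_{h,\alpha}$, and let $m\ge1$ disjoint blocks be selected from the design alone. Then the average (3.3) satisfies*
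$$\mathbb E_f\big\{|T-f(x_0)|^p\mid X_1,\dots,X_n\big\}\le L^p\,\mathbb E_Z\Big(\omega(h)+\frac{\sigma|Z|}{\sqrt m}\Big)^p.$$

**4.2. When the design is doubling.**

**Proposition 2.** *If $M(h)>0$ and Assumption D holds with $q\in(0,1/2]$, then*
$$\sup_{f\in\Sigma_{h,\alpha}}\mathbb E_f|\widehat f_h(x_0)-f(x_0)|^p\le L^p\,\mathbb E\Big(\omega(h)+\frac{\sigma|Z|}{\sqrt a}\Big)^p+(k+1)\alpha^pe^{-a}. \tag{4.1}$$

**4.3. A lower bound for every design.**

**Proposition 3.** *If $0<r\le\alpha$ and $nM(h)r^2\le\sigma^2$, then $\mathcal R_n(\Sigma_{h,\alpha},\mu)\ge\Phi(-1)^{1/p}\,r$.*

## 5. Discussion

**5.1. About Assumption M.** Propositions 1–3 need neither symmetry nor continuity of $\mu$. Regular variation serves only to check Assumption D and to evaluate $r_n$. If $x_0$ is an endpoint and Assumption M holds on one side, then $M(h)$ equals $\int_0^h\nu$ instead of $2\int_0^h\nu$ for small $h$. This halves $a$ in Section 6.1, and changes only the constant $C$.

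**5.2. About knowledge of the design.** The cells depend on $\mu$, as the definition of $\mathcal R_n$ permits. The estimator in Gaïffas's proof depends on $\mu$ only through $h_n$, and the same can be arranged here. Use in (3.3) a largest family of disjoint blocks, with ties broken by a fixed rule, and return $0$ if there is no block.

On $\Omega$ this family has at least $a$ members, so Proposition 1 gives the first term of (4.1). Outside $\Omega$, Proposition 1 and the bound $|f(x_0)|\le\alpha$ show that the conditional risk is at most
$$\alpha^p+L^p\,\mathbb E(\omega(h)+\sigma|Z|)^p.$$
Thus (4.1) holds with this quantity in place of $\alpha^p$. At $h=h_n$ the last term of (4.1) is still $o(r_n^p)$, so this estimator also has risk $O(r_n)$.

**5.3. Scope.** We have not tried to make $C$ small, and it grows quickly with $k$. The results of Gaïffas (2005, 2007) on data-driven bandwidths are separate from the minimax theorems, and we do not reprove them.

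## 6. Proofs

### 6.1. Proof of the main results

*Proof of Theorems 1 and 2.* Lemma 1 in Section 6.4 gives $h_n\to0$, $r_n\to0$ and the stated equivalents of $r_n$. For large $n$, Assumption M turns (2.2) into
$$nM(h_n)\,r_n^2=\sigma^2. \tag{6.1}$$
Proposition 3 with $h=h_n$ and $r=\min(r_n,\alpha_n)$ is then the lower bound in (2.3).

For the upper bound, we first check Assumption D at $h=h_n$. In Theorem 2 we have $k=0$, and we take $q=1/2$. In Theorem 1, l'Hôpital's rule gives
$$\lim_{t\to0^+}\frac{M(t/2)}{M(t)}=\lim_{t\to0^+}\frac{\nu(t/2)}{2\nu(t)}=2^{-\beta-1}.$$
So $q=2^{-\beta-2}\le1/2$ works for large $n$.

By (6.1) we have $a=q^{2k}\sigma^2/(8r_n^2)$, and Proposition 2 yields
$$r_n^{-p}\,\mathcal R_n(\Sigma_{h_n,\alpha_n},\mu)^p\le L^p\,\mathbb E\big(1+\sqrt8\,q^{-k}|Z|\big)^p+(k+1)\Big(\frac{\alpha_n}{r_n}\Big)^p\exp\Big(-\frac{q^{2k}\sigma^2}{8r_n^2}\Big).$$
The first term depends only on $k$, $q$ and $p$. The second tends to $0$, because $\alpha_n$ is eventually bounded by a power of $1/r_n$. In Theorem 2 this is assumed. In Theorem 1 it holds because (2.4) and (A1) give $r_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$.

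Finally, the estimator $0$ gives $\mathcal R_n\le\alpha_n$. This proves the upper bound in (2.3). ∎

### 6.2. Proof of the upper bounds

*Proof of Proposition 1.* All sums run over the $(k+1)m$ indices in the blocks. For any $P\in\mathcal P_k$, formula (3.1) gives
$$\frac1m\sum_iw_if(X_i)-f(x_0)=\frac1m\sum_iw_i\,(f-P)(X_i)-(f-P)(x_0).$$
By (3.2), the right side is at most $L\sup_{|x-x_0|\le h}|f(x)-P(x)|$ in absolute value. Taking the infimum over $P$ and using (2.1), we see that the conditional bias is at most $L\omega(h)$ in absolute value.

The remaining error is $m^{-1}\sum_iw_i\xi_i$. Given the design, it is centered Gaussian with variance
$$\frac{\sigma^2}{m^2}\sum_iw_i^2\le\frac{(k+1)4^k\sigma^2}{m}\le\frac{L^2\sigma^2}{m}.$$
The two estimates give the result. ∎

*Proof of Proposition 2.* The function $M$ is the distribution function of $|X_1-x_0|$ and is continuous. So $M(|X_1-x_0|)$ is uniform on $[0,1]$. The number $N_j$ of design points in $A_j$ is therefore binomial with parameters $n$ and
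$$\pi_j=(1-q)q^{2j}M(h)\ge4a/n.$$
By Markov's inequality and $1-e^{-1}\ge1/2$,
$$\mathbb P\{N_j<a\}\le e^a\,\mathbb Ee^{-N_j}=e^a\big(1-(1-e^{-1})\pi_j\big)^n\le e^{a-n\pi_j/2}\le e^{-a}.$$
Hence $\mathbb P(\Omega^c)\le(k+1)e^{-a}$. On $\Omega^c$ the error is $|f(x_0)|\le\alpha$. On $\Omega$, apply Proposition 1 with $m\ge a$. ∎

### 6.3. Proof of the lower bound

*Proof of Proposition 3.* The functions $f_\pm(x)=\pm r\,\mathbf 1_{|x-x_0|\le h}$ are bounded by $\alpha$ and constant on $\{|x-x_0|\le h\}$. They therefore belong to $\Sigma_{h,\alpha}$.

Let $N$ be the number of design points in this interval. Given the design, the two laws of $(Y_1,\dots,Y_n)$ are Gaussian with covariance $\sigma^2I$, and their means are $2r\sqrt N$ apart. Their densities $g_\pm$ thus satisfy
$$\int\min(g_+,g_-)=2\Phi(-r\sqrt N/\sigma).$$
For any estimator $T$ we have $|T-r|^p+|T+r|^p\ge r^p$. Integrate this against $\min(g_+,g_-)$ and then over the design:
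$$\tfrac12\big(\mathbb E_{f_+}|T-r|^p+\mathbb E_{f_-}|T+r|^p\big)\ge r^p\,\mathbb E\,\Phi\Big(-\sqrt{r^2N/\sigma^2}\Big).$$
The function $u\mapsto\Phi(-\sqrt u)$ has derivative $-e^{-u/2}/\sqrt{8\pi u}$, so it is decreasing and convex. Also $\mathbb E(r^2N/\sigma^2)=nM(h)r^2/\sigma^2\le1$. By Jensen's inequality, the right side is at least $r^p\,\Phi(-1)$. ∎

### 6.4. Computation of the rate

**Lemma 1.** *Let $\omega$ and $\nu$ be as in Theorem 1 or Theorem 2. Put $\theta=1/(1+2s+\beta)$ in the first case and $\theta=0$ in the second. Then $h_n$ exists for large $n$, both $h_n$ and $r_n$ tend to $0$, and*
$$r_n\sim(\sigma^2/n)^{s\theta}\,\ell_{\omega,\nu}(1/n),$$
*where $\ell_{\omega,\nu}$ is continuous, slowly varying and independent of $\sigma$.*

*Proof.* Let $F(h)=\int_0^h\nu$, which is finite because $\mu$ is a density, and let $G=2\omega^2F$. The function $G$ is positive and continuous, and $G(0^+)=0$ by (A1). So for small $u>0$ the equation $G(h)=u$ has a smallest solution $H(u)$. By the intermediate value theorem,
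$$G(h)\ge u\ \Longrightarrow\ H(u)\le h. \tag{6.2}$$
Hence $H$ is non-decreasing and $H(0^+)=0$. Since $h_n=H(\sigma^2/n)$, we get $h_n\to0$ and $r_n\to0$.

We claim that $H\in\mathrm{RV}(\theta)$. By l'Hôpital's rule, $F(yh)/F(h)$ has the same limit at $0$ as $y\nu(yh)/\nu(h)$, whenever the latter limit exists in $[0,\infty]$.

*First case.* Here $F\in\mathrm{RV}(1+\beta)$, so $G\in\mathrm{RV}(1+2s+\beta)$, and this index is positive. Substituting $h=H(u)$ in (A2) gives $H(u)\sim G^-(u)$, which proves the claim.

*Second case.* Fix $y>1$. Since $\rho(h)=o(h)$ and $\nu$ is non-decreasing, for each $z>0$ we have $\nu(yh)\ge\nu(h+z\rho(h))$ for small $h$. Thus $\nu(yh)/\nu(h)\to\infty$, and so $G(yh)/G(h)\to\infty$. For any $\lambda>1$ and small $u$, it follows that $G(yH(u))\ge\lambda u$. Then (6.2) gives
$$H(u)\le H(\lambda u)\le yH(u).$$
As $y>1$ is arbitrary, $H$ is slowly varying.

In both cases (A3) gives $\omega\circ H\in\mathrm{RV}(s\theta)$. By (A4), $\omega(H(u))\sim u^{s\theta}\ell_{\omega,\nu}(u)$ for a continuous slowly varying $\ell_{\omega,\nu}$ that depends only on $\omega$ and $\nu$. Take $u=\sigma^2/n$ and use $\ell_{\omega,\nu}(\sigma^2/n)\sim\ell_{\omega,\nu}(1/n)$. ∎

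## Appendix A. Facts on Regular Variation

The following are, in order, Proposition 1.5.1, Theorem 1.5.12, Proposition 1.5.7 and Theorem 1.3.3 of Bingham *et al.* (1989). They are transferred from infinity to $0$ by considering $x\mapsto1/g(1/x)$. We use them only to study the deterministic sequences $h_n$ and $r_n$.

- **(A1)** If $g\in\mathrm{RV}(b)$ with $b>0$, then $g(0^+)=0$.
- **(A2)** If $g\in\mathrm{RV}(b)$ with $b>0$, there is $g^-\in\mathrm{RV}(1/b)$ such that $g^-(g(h))\sim h$ as $h\to0^+$.
- **(A3)** If $g_1\in\mathrm{RV}(b_1)$, $g_2\in\mathrm{RV}(b_2)$ and $g_2(0^+)=0$, then $g_1\circ g_2\in\mathrm{RV}(b_1b_2)$.
- **(A4)** Every slowly varying function is asymptotically equivalent at $0$ to a continuous one.
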